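# A local linear bound for the restoration phase of degenerate definable programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Inexact Restoration methods need a linear bound on the cost of restoring feasibility. For degenerate constraints the Łojasiewicz inequality gives only a Hölder bound. We prove a local linear bound for every continuous infeasibility measure on a compact convex set that is definable in an o-minimal structure, for instance the residual of analytic equations on a box. It covers a wide class of descent methods, including sufficiently regularized gradient and Gauss–Newton methods. If such a method starts close enough to a feasible point $z$, its path is at most $K$ times as long as the initial distance to $z$. The constant $K$ does not depend on $z$. The admissible radius is locally uniform on each of finitely many strata, and in general it cannot be uniform on the feasible set. For Lipschitz definable constraints we deduce the existence of a Fischer–Friedlander majorant that controls restorations from nearly feasible points and grows quadratically along the tangents of each stratum. For subanalytic constraints and a nearly feasible start we obtain an algorithm whose accumulation points are all stationary, in a sense that needs no constraint qualification.

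**Keywords** Nonlinear programming · Inexact restoration · Degenerate constraints · Łojasiewicz inequality · O-minimal structures

## 1 Introduction

This paper concerns the problem

$$F(x)\to\min\quad\text{subject to } x\in G:=\{x\in\Omega\mid H(x)=0\},\tag{1}$$

where $\Omega\subset\mathbb R^n$ is compact and convex, $F$ is continuously differentiable, $H:\Omega\to\mathbb R^m$ is continuous, and $G\neq\emptyset$.

An Inexact Restoration (IR) method alternates between replacing a point $x$ by a more feasible point $y$ and decreasing $F$ from there. The first phase must not undo the second. Martínez and Pilotta [21] therefore require

$$\|y-x\|\le\beta\|H(x)\|.\tag{2}$$

Fischer and Friedlander [14] introduced a continuous majorant $h\ge\|H\|$ and showed that it suffices to have

$$h(y)\le rh(x),\qquad F(y)\le F(x)+\beta h(x)\tag{3}$$

with $r<1$, provided that the search directions $d$ satisfy

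$$h(y+td)\le h(y)+\bar\gamma t^2\|d\|^2.\tag{4}$$

They proposed a square-root majorant for complementarity constraints and asked which bilevel and complementarity problems can be handled in this way. Later IR theories [4, 9, 10] also postulate bounds like (2) or (3), or derive them from regularity of the constraints.

The obstacle in the degenerate case is a conflict between (3) and (4). For analytic or definable data, the length of a descent path for $\|H\|$ is bounded by a desingularizing function of $\|H(x)\|$, see [1, 5, 17, 18, 20]. In the analytic case this gives (3) with $h$ of the order $\|H\|^\alpha$, where $\alpha>0$ may be arbitrarily small. A tangent step of length $t$ leaves a curved feasible set by about $t^2$. The resulting bound $t^{2\alpha}$ on the loss in $F$ exceeds the gain, which is of order $t$, whenever $\alpha<1/2$.

We show that descent methods do much better than this estimate suggests. Our main result, Theorem 1, assumes only that the infeasibility measure is continuous and definable. For the procedures described in Sect. 2, started sufficiently close to $z\in G$, it states that

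$$\text{length of the restoration path from }x\ \le\ K\|x-z\|.\tag{5}$$

One constant $K$ serves for all $z$. The meaning of "sufficiently close" is locally uniform on each stratum of a finite partition of $G$. Theorem 2 adds that the distance to $z$ grows at most by a factor close to one if the steps are close to projections onto sublevel sets.

Linear bounds on path lengths are known under convexity or Polyak–Łojasiewicz conditions [15]. Without such conditions, the closest results known to us are the following. D'Acunto and Kurdyka [11] bound the length of a gradient trajectory *inside* a ball by a multiple of the radius; see also [13, 16] for nonsmooth descent curves. This does not say which ball contains the trajectory. Kurdyka, Mostowski and Parusiński [19] show that the remaining length of a single analytic gradient trajectory is asymptotic to the distance to *its own limit*. Estimate (5) holds simultaneously for all nearby starting points and for discrete, inexact methods, and $z$ need not be the limit. Our proof starts from the talweg construction of [7, 11, 18]. Its new ingredient is a comparison between the talwegs of concentric balls, which shows that a descent path can pass outward through only a bounded number of scales.

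Section 4 uses these results to analyze an IR algorithm for subanalytic constraints and nearly feasible starting points. It assumes neither (2) nor (3), and no error bound or constraint qualification. Near a nonstationary point its step sizes are bounded away from zero, independently of the feasibility tolerance. Section 5 returns to majorants and complementarity constraints.

## 2 Restoration procedures and the model algorithm

We fix an o-minimal structure on the real field and call its sets and functions *definable*. The reader may think of semialgebraic or of globally subanalytic objects. The following facts will be used [12].

- Sets described by first-order formulas in definable objects are definable.
- A definable function of one variable is $C^1$ and monotone on the intervals complementary to a finite set. In a definable family these finite sets can be chosen definably. Finite members of a definable family of sets have bounded cardinality.
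- Definable choice, curve selection and $C^2$ cell decomposition hold.

Throughout, $\Omega$ is definable and has more than one point, and $f:\Omega\to[0,\infty)$ is a continuous definable function with zero set $G$. Typical choices are $\|H\|$ and $\|H\|^2$. Norms are Euclidean, $\mathcal B(z,R)$ is a closed ball, and

$$S(s):=\{x\in\Omega\mid f(x)\le s\},\qquad |\nabla f|(x):=\limsup_{\Omega\ni x'\to x}\frac{\max\{f(x)-f(x'),0\}}{\|x-x'\|}.$$

On the set where the slope $|\nabla f|$ vanishes, $f$ takes only finitely many values. This is known [16] and also follows from Lemma 2 below. We fix $\bar s>0$ so that

$$|\nabla f|(x)>0\quad\text{whenever } 0<f(x)\le\bar s.\tag{6}$$

For a finite or infinite sequence $\{\xi^j\}\subset\Omega$ we write $f_j:=f(\xi^j)$, $\delta_j:=\|\xi^{j+1}-\xi^j\|$ and $\delta^*:=\sup_j\delta_j$. Its *length* is $\sum_j\delta_j$. For $\kappa\ge1$ the sequence is called *$\kappa$-efficient* if

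$$f_{j+1}\le f_j\quad\text{and}\quad\delta_j\le\kappa\operatorname{dist}[\xi^j,S(f_{j+1})]\qquad\text{for all }j.\tag{7}$$

Thus no step is more than $\kappa$ times as long as is necessary for the decrease it achieves. This notion is the same for $\|H\|$ and for $\|H\|^2$.

We also consider the sequences of Attouch, Bolte and Svaiter [5]. Given $a,b>0$, an *$(a,b)$-descent sequence* satisfies

$$f_{j+1}+a\delta_j^2\le f_j\quad\text{and}\quad\operatorname{dist}[0,\partial f(\xi^{j+1})]\le b\delta_j\qquad\text{for all }j.\tag{8}$$

Here $\partial f$ is the limiting subdifferential of $f$, extended by $+\infty$ outside $\Omega$.

**Lemma 1** *Let $\mu>1$ and $\sigma>L\ge0$. Suppose that the continuous functions $m_x$ satisfy $|f(x')-m_x(x')|\le L\|x'-x\|^\mu$ for all $x,x'\in\Omega$. Let $\xi^{j+1}$ minimize $m_{\xi^j}+\sigma\|\cdot-\xi^j\|^\mu$ over $\Omega$ for $j=0,1,\dots$. Then $\{\xi^j\}$ is $\kappa$-efficient with*

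$$\kappa=\Big(\frac{\sigma+L}{\sigma-L}\Big)^{1/\mu}.$$

*If $f_0\le\bar s$, then $f_j\to0$.*

*Proof* The minimality of $\xi^{j+1}$ and the bound on the model error give

$$f_{j+1}+(\sigma-L)\delta_j^\mu\le f(x)+(\sigma+L)\|x-\xi^j\|^\mu\quad\text{for all }x\in\Omega.$$

The choices $x=\xi^j$ and $x\in S(f_{j+1})$ yield (7). An accumulation point $\xi^*$ satisfies $f(\xi^*)=\lim f_j$ and $f(\xi^*)\le f(x)+(\sigma+L)\|x-\xi^*\|^\mu$ on $\Omega$. Its slope is therefore zero, and (6) implies the last assertion. □

Suppose that $\nabla H$ is Lipschitz continuous and $\mu=2$. Then the linearization of $f=\|H\|^2$ gives the projected gradient method. The model $\|H(x)+\nabla H(x)^\top(x'-x)\|$ of $f=\|H\|$ gives the modified Gauss–Newton method [25]. Both have convex subproblems. For arbitrary $f$, the choice $m_x=f$ gives the proximal point method, with $\kappa=1$.

A *$(\kappa,\eta)$-restoration* of $x$ is the last point $y$ of a finite $\kappa$-efficient sequence that starts at $x$ and ends with $f(y)\le\eta$.

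**Model Algorithm**

Fix $r\in(0,1)$, $\eta_0>0$, and numbers $\kappa_k\in(1,2]$ with $\kappa_k\to1$.

Step 0: *Initialization.* Take $x^0\in\Omega$ with $f(x^0)\le\eta_0$ and put $k:=0$.

Step 1: *Inexact restoration.* Put $\eta_{k+1}:=r\eta_k$. Let $y^k$ be a $(\kappa_k,\eta_{k+1})$-restoration of $x^k$.

Step 2: *Step size search.* For $t=1,\frac12,\dots,2^{-k}$ carry out the following *sweep*, until one succeeds. Put $p^0:=y^k$. For $j=0,\dots,t^{-1}-1$ compute

$$q^j:=\operatorname{Proj}_\Omega\big(p^j-t\nabla F(y^k)\big).$$

The sweep fails if $f(q^j)>\eta_0$. Otherwise let $p^{j+1}$ be a $(\kappa_k,\eta_{k+1})$-restoration of $q^j$. The sweep succeeds with output $p^{j+1}$ as soon as

$$F(p^{j+1})\le F(y^k)-t.\tag{9}$$

It fails if (9) holds for no $j$.

Step 3: *Update.* If a sweep has succeeded, let $x^{k+1}$ be its output and $t_k$ its step size. Otherwise put $x^{k+1}:=y^k$ and $t_k:=0$. Increase $k$ by one and return to Step 1.

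*Remark 1* If $\eta_0\le\bar s$, then Lemma 1 with sufficiently large $\sigma$ provides every required restoration in finitely many steps. Hence the algorithm is well defined. Alternating gradient steps with restorations is an old idea [23]. Step 2 forms no linearized feasible set, because for degenerate constraints that set may say nothing about $G$, see Remark 4.

## 3 The length of a restoration

Lemmas 2 and 3 bound the length of a sequence within one ball. They adapt arguments from [5, 7, 11, 18]. Lemma 4 compares different balls and leads to the two main theorems. For $z\in G$ and $R>0$ let $M(z,R)$ denote the maximum of $f$ on $\Omega\cap\mathcal B(z,2R)$.

**Lemma 2** *There are constants $A,N$ and a definable family of continuous nondecreasing functions $\psi_{z,R}:[0,\infty)\to[0,A]$, indexed by $z\in G$ and $R>0$, with the following properties. The function $\psi=\psi_{z,R}$ vanishes at $0$ and is constant on $[M,\infty)$, where $M=M(z,R)$. There is a set $E\supset\{0,M\}$ of at most $N$ numbers so that $\psi'$ is positive, continuous and monotone on each component of $[0,M]\setminus E$, and*

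$$|\nabla f|(x)\ge\frac1{R\,\psi'(f(x))}\quad\text{for all }x\in\Omega\cap\mathcal B(z,2R)\text{ with }f(x)\notin E.\tag{10}$$

*Proof* Let $\theta$ be a $C^1$ curve in $\Omega$ with $f(\theta(s))=s$. Moving backward along it shows that

$$|\nabla f|(\theta(s))\ge1/\|\theta'(s)\|.\tag{11}$$

For $s\in[0,M]$ let $\omega(s)\in[0,\infty]$ be the infimum of the slope on the nonempty set $\{x\in\Omega\cap\mathcal B(z,2R)\mid f(x)=s\}$.

We claim that $\omega$ has finitely many zeros. Otherwise it vanishes on an interval $I$. Definable choice then gives a definable family of curves $\theta_\nu:I\to\Omega$, $\nu>0$, with $f(\theta_\nu(s))=s$ and $|\nabla f|(\theta_\nu(s))\le\nu$. Their coordinates are bounded and have a bounded number of monotone $C^1$ pieces. So $\int_I\|\theta_\nu'\|$ is bounded independently of $\nu$. By (11) this integral is at least $|I|/\nu$, a contradiction.

Now choose $\theta(s)\in\Omega\cap\mathcal B(z,2R)$, definably in $(z,R,s)$, so that $f(\theta(s))=s$ and, whenever $\omega(s)>0$, also $|\nabla f|(\theta(s))\le2\omega(s)$. Since $\theta$ is injective, $\theta'$ has finitely many zeros. Hence there is a finite set $E$, containing $0$, $M$ and the zeros of $\omega$, so that on each component of $[0,M]\setminus E$ the curve $\theta$ is $C^1$, its coordinates are monotone, and $\|\theta'\|_1$ is positive and monotone. We may take $E$ definable in $(z,R)$, with at most $N$ elements. Put

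$$\psi(s):=\frac2R\int_0^{\min\{s,M\}}\|\theta'(s')\|_1\,ds'.$$

The integral is a sum of at most $nN$ absolute differences of one-sided limits of coordinates of $\theta$, each at most $4R$. Thus $\psi$ is definable in $(z,R,s)$ and bounded by $A:=8nN$. For $s\in[0,M]\setminus E$, inequality (11) gives $\omega(s)\ge1/(2\|\theta'(s)\|)\ge1/(R\psi'(s))$, which is (10). □

**Lemma 3** *Let $z\in G$ and $\xi^i,\dots,\xi^{l-1}\in\mathcal B(z,R)$. Then*

$$\sum_{j=i}^{l-1}\delta_j\le\kappa R\big(\psi_{z,R}(f_i)-\psi_{z,R}(f_l)\big)+\tau\tag{12}$$

*holds in each of the following cases:*

(a) *the sequence is $\kappa$-efficient, $f_0\le\bar s$, and $\tau=0$;*

(b) *it is an $(a,b)$-descent sequence, $\delta^*<R$, $\kappa=\max\{1,2b/a\}$, and $\tau=(4N+2)\delta^*$.*

*Proof* Write $\psi=\psi_{z,R}$ and $D_j:=R(\psi(f_j)-\psi(f_{j+1}))$.

(a) Fix $j$ and put $d(s):=\operatorname{dist}[\xi^j,S(s)]$ for $s\in[0,f_j]$. This function is definable and nonincreasing, and it is right-continuous by compactness. Let $x_s$ be a point of $S(s)$ nearest to $\xi^j$. Since $z\in S(s)$, we have $x_s\in\mathcal B(z,2R)$. Convexity of $\Omega$ and continuity of $f$ imply $f(x_s)=s$.

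If $s>0$, the slope at $x_s$ is positive by (6). It is realized along points $x'\to x_s$ with $f(x')<s$, and these satisfy

$$d(f(x'))-d(s)\le\|x'-x_s\|.$$

Hence $d$ is left-continuous as well. Dividing by $s-f(x')$ and using (10), we obtain

$$|d'(s)|\le1/|\nabla f|(x_s)\le R\psi'(s)$$

for all but finitely many $s$. Since $d(f_j)=0$, integration gives $d(f_{j+1})\le D_j$. So $\delta_j\le\kappa D_j$, and (12) follows.

(b) The norm of a Fréchet subgradient is at least the slope. By continuity of $\psi'$, the lower bound in (10) therefore also holds for $\operatorname{dist}[0,\partial f(x)]$ if $\|x-z\|<2R$ and $f(x)\notin E$. The points $\xi^i,\dots,\xi^l$ lie in this open ball.

Among the indices with $\delta_j>0$, call $j$ exceptional if $j=i$ or if $[f_{j+1},f_j]$ meets $E$. These intervals are nondegenerate and have disjoint interiors, so at most $2N+1$ indices are exceptional. For any other index with $\delta_j>0$, the derivative $\psi'$ is monotone on $[f_{j+1},f_j]$. Applying (8) at both ends gives

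$$D_j\ge\frac{a\delta_j^2}{b\max\{\delta_{j-1},\delta_j\}},\qquad\text{hence}\qquad\delta_j\le\frac baD_j+\frac14\delta_{j-1}.$$

Summation yields $\frac34\sum\delta_j\le\frac ba\sum D_j+(2N+1)\delta^*$, which implies (12). □

**Lemma 4** *For every $z\in G$ and $\varepsilon\in(0,1)$ there is $\rho(z,\varepsilon)>0$ so that*

$$\psi_{z,R'}(s)\le\psi_{z,R}(s)+\varepsilon\quad\text{for all }s\ge0\text{ and }0<R\le R'\le\rho(z,\varepsilon),\tag{13}$$

*and so that, for all $x\in\Omega\cap\mathcal B(z,\rho(z,\varepsilon))$ and $\lambda\in[0,1]$,*

$$\operatorname{dist}[x+\lambda(z-x),S(f(x))]\le\varepsilon\lambda\|x-z\|.\tag{14}$$

*Moreover, $G$ has a finite partition into definable $C^2$ manifolds on each of which, for every $\varepsilon$, the function $\rho(\cdot,\varepsilon)$ is locally bounded away from zero.*

*Proof* Fix $z$ and $\varepsilon$. For $c\in\{0,\varepsilon,\dots,\lceil A/\varepsilon\rceil\varepsilon\}$ consider

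$$s_c(R):=\sup\{s\ge0\mid\psi_{z,R}(s)\le c\}\in[0,\infty].$$

This function of $R$ is definable. So it is either infinite for all small $R$ or finite for all small $R$. In the second case $0\le s_c(R)\le M(z,R)$, and $M(z,R)\to0$ as $R\to0$. A nonnegative monotone function with limit $0$ at $0$ is nondecreasing. Thus, in both cases, $s_c$ is nondecreasing near $0$.

Take $R\le R'$ in an interval on which this holds for all the finitely many $c$. Given $s$, let $c$ be the smallest of these numbers with $c\ge\psi_{z,R}(s)$. Then $s\le s_c(R)\le s_c(R')$. Hence $\psi_{z,R'}(s)\le c\le\psi_{z,R}(s)+\varepsilon$, which is (13).

Suppose next that the points $x$ violating (14) for some $\lambda$ accumulate at $z$. Curve selection gives a definable curve $\gamma(t)$, $t>0$, of such points. For small $t$ we may assume that it is $C^1$ with $\|\gamma(t)-z\|=t$, and we put $\gamma(0):=z$. By monotonicity and l'Hôpital's rule, $\gamma'(t)$ and $(\gamma(t)-z)/t$ have a common limit $\nu$ as $t\to0$. The function $f\circ\gamma$ is nonnegative and tends to $0$, so it is nondecreasing near $0$. Consequently $\gamma((1-\lambda)t)\in S(f(\gamma(t)))$, while

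$$\big\|\gamma((1-\lambda)t)-\gamma(t)-\lambda(z-\gamma(t))\big\|=\Big\|\lambda\int_0^t\gamma'-\int_{(1-\lambda)t}^t\gamma'\Big\|\le2\lambda t\sup_{(0,t]}\|\gamma'-\nu\|.$$

So (14) holds at $\gamma(t)$ for small $t$ and all $\lambda$, a contradiction. This use of curve selection is classical, see [19, 24].

Let $\rho(z,\varepsilon)$ be half the supremum of the radii in $(0,1]$ for which (13) and (14) hold. This function is definable on $G\times(0,1)$ and nondecreasing in $\varepsilon$. Take a $C^2$ cell decomposition of $G\times(0,1)$ such that $\rho$ is continuous on each cell. The projections of the cells partition $G$ into $C^2$ manifolds $Z$. The lowest cell over $Z$ has the form $\{(z,\varepsilon)\mid z\in Z,\ 0<\varepsilon<\varepsilon_Z(z)\}$, with $\varepsilon_Z$ continuous and positive. Given $\bar z\in Z$ and $\varepsilon$, choose $0<\varepsilon'<\min\{\varepsilon,\varepsilon_Z(\bar z)\}$. Then $\rho(\cdot,\varepsilon')$ is a positive continuous lower bound for $\rho(\cdot,\varepsilon)$ near $\bar z$ in $Z$. □

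The manifolds of this partition will be called *strata*. They do not depend on $F$ or on the restoration procedure.

**Theorem 1** *For every $\kappa\ge1$ there are a constant $K$ and a function $\rho_\kappa:G\to(0,\infty)$, locally bounded away from zero on each stratum, with the following property. If $z\in G$ and $\{\xi^j\}$ is $\kappa$-efficient with $\|\xi^0-z\|\le\rho_\kappa(z)$, then*

$$\sum_j\|\xi^{j+1}-\xi^j\|\le K\|\xi^0-z\|.\tag{15}$$

*For given $a,b>0$ the same holds for $(a,b)$-descent sequences, with $\|\xi^0-z\|+\delta^*$ in place of $\|\xi^0-z\|$ in both the hypothesis and the conclusion.*

*Proof* We treat both cases together, with $\kappa$ and $\tau$ as in Lemma 3. Put

$$\varepsilon:=\frac1{6\kappa},\qquad I:=\lfloor6\kappa A\rfloor+1,\qquad Q:=3+3\kappa A,\qquad\ell_j:=\|\xi^0-z\|+\tau+\sum_{i<j}\delta_i.$$

Note that $\|\xi^j-z\|\le\ell_j$. We show that

$$\sup_j\ell_j\le Q^I\ell_0\qquad\text{if }f_0\le\bar s\text{ and }3Q^I\ell_0\le\rho(z,\varepsilon).\tag{16}$$

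This proves the theorem, because $f\le\bar s$ within a fixed distance of $G$ and because $\tau$ is a fixed multiple of $\delta^*$.

If $\ell_0=0$, the sequence is constant. Otherwise put $j_0:=0$. Given $j_i$, let $R_i:=3\ell_{j_i}$, and let $j_{i+1}$ be the first index $j$ with $\ell_j>R_i$, if there is one. The points with $j_i\le j<j_{i+1}$ lie in $\mathcal B(z,R_i)$, and $\tau\le\ell_{j_i}<R_i$. Lemma 3 therefore gives

$$2\ell_{j_i}<\ell_{j_{i+1}}-\ell_{j_i}\le3\kappa\ell_{j_i}\big(\psi_{z,R_i}(f_{j_i})-\psi_{z,R_i}(f_{j_{i+1}})\big)+\ell_{j_i}.$$

It follows that

$$\ell_{j_{i+1}}\le Q\ell_{j_i}\qquad\text{and}\qquad\psi_{z,R_i}(f_{j_{i+1}})\le\psi_{z,R_i}(f_{j_i})-2\varepsilon.\tag{17}$$

Suppose that $j_I$ exists. By the first inequality in (17), $R_0\le\dots\le R_I\le3Q^I\ell_0\le\rho(z,\varepsilon)$. So (13) and the second inequality in (17) yield

$$\psi_{z,R_{i+1}}(f_{j_{i+1}})\le\psi_{z,R_i}(f_{j_i})-\varepsilon\qquad\text{for }i=0,\dots,I-1.$$

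All these values lie in $[0,A]$, but $I\varepsilon>A$. This is a contradiction. Hence the construction ends with some $j_i$, $i\le I-1$, and then $\sup_j\ell_j\le R_i\le3Q^{I-1}\ell_0\le Q^I\ell_0$. □

*Remark 2* We record three consequences.

(i) Let $f=\|H\|^2$, where $H$ has Lipschitz constant $L_H$. Then (8) gives $\delta^*\le\sqrt{f_0/a}\le L_Ha^{-1/2}\|\xi^0-z\|$. So (15) itself holds for $(a,b)$-descent sequences, with adjusted constants.

(ii) For efficient sequences, $K$ depends only on $\kappa$, $n$ and $N$. Let $H$ be polynomial and $\Omega$ a box. Treating the coefficients and the bounds as further parameters in Lemma 2, we see that $K$ depends only on $\kappa$, $n$, $m$ and the degree.

(iii) Let an infinite sequence satisfy (7) for an arbitrary continuous definable function $\varphi$ on $\Omega$. Apply Theorem 1 to $f:=\max\{\varphi-\lim_j\varphi(\xi^j),0\}$ at an accumulation point $z$. Then $\xi^j\to z$, and $\sum_{j\ge i}\delta_j\le K\|\xi^i-z\|$ for all large $i$. Up to the constant, this is a discrete and nonsmooth counterpart of the length estimate in [19].

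*Remark 3* Estimate (15) cannot be read off from a desingularizing function. For $H(x)=(x_1,x_2^q)$, every such function of $s=\|H\|$ is at least $s^{1/q}$ near $0$. At $\xi^0=(t,0)$ it gives a bound of order $t^{1/q}$ at best.

On the other hand, the radius $\rho_\kappa$ cannot be uniform on $G$, even if $G$ is a segment. Let

$$H(x):=x_2\big((x_2-x_1^2)^2+x_1^6\big)\quad\text{on }\Omega:=[-1,1]^2,$$

so that $G=\{x\in\Omega\mid x_2=0\}$. The point $\xi^0=(t,t^2)$ has distance $t^2$ from $G$, and $H(\xi^0)=t^8$. Every path from $\xi^0$ to $G$ meets the parabola $x_2=x_1^2/2$, on which $H\ge x_1^6/8$. If $|H|\le t^8$ along the path, the meeting point has $|x_1|\le\sqrt2\,t^{4/3}$. The length of the path is then at least $t/2$ for small $t$. This applies to the polygon of the projected gradient method in Lemma 1.

We now turn from the length to the distance.

**Lemma 5** *Let $\xi^0,\dots,\xi^l$ be $\kappa$-efficient with length $\ell$. Let $c\in\mathbb R^n$, $\Delta\ge0$ and $D:=\ell+\|\xi^0-c\|$. If*

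$$\operatorname{dist}[\xi^j+\lambda(c-\xi^j),S(f_j)]\le\lambda\Delta\quad\text{for all }j\text{ and all }\lambda\in[0,1],$$

*then*

$$\|\xi^l-c\|^2\le\|\xi^0-c\|^2+\big(3D\sqrt{1-1/\kappa}+2\Delta\big)\ell.$$

*Proof* We may assume $\kappa>1$, since the case $\kappa=1$ follows by a limit. Put $\vartheta:=\sqrt{1-1/\kappa}$. Consider a nonzero step, and let $u:=\xi^j-\xi^{j+1}$ and $v:=c-\xi^{j+1}$. Both vectors have norm at most $D$. By (7) and the hypothesis,

$$\frac{\|u\|}\kappa\le\|u-\lambda v\|+\lambda\Delta\le\|u\|-\lambda\frac{u^\top v}{\|u\|}+\frac{\lambda^2D^2}{2\|u\|}+\lambda\Delta.$$

The choice $\lambda:=\vartheta\|u\|/D$ gives $u^\top v\le(\frac32\vartheta D+\Delta)\|u\|$. Therefore

$$\|\xi^{j+1}-c\|^2\le\|u-v\|^2+2u^\top v\le\|\xi^j-c\|^2+(3\vartheta D+2\Delta)\delta_j.$$

Summation over $j$ completes the proof. □

**Theorem 2** *Let $Z$ be a stratum, $\bar z\in Z$ and $\varepsilon>0$. There are $\kappa>1$ and a neighborhood $U$ of $\bar z$ so that every $\kappa$-efficient sequence with $\xi^0\in U$ has the following properties.*

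(a) *$\|\xi^j-z\|\le(1+\varepsilon)\|\xi^0-z\|$ for all $j$ and all $z\in Z\cap U$.*

(b) *If $G$ coincides with $Z$ near $\bar z$ and the sequence converges to $y\in G$, then*

$$\|y-\operatorname{Proj}_G(\xi^0)\|\le\varepsilon\operatorname{dist}[\xi^0,G].$$

*Proof* (a) Let $K$ be the constant of Theorem 1 for $2$-efficient sequences. Choose $\kappa\in(1,2]$ and $\varepsilon'\in(0,1)$ with $K(K+1)(3\sqrt{1-1/\kappa}+2\varepsilon')\le\varepsilon$. Put $R:=\|\xi^0-z\|$. If $U$ is small, the length is at most $KR$, and all points lie in $\mathcal B(z,(K+1)R)\subset\mathcal B(z,\rho(z,\varepsilon'))$. By (14), Lemma 5 applies with $c=z$ and $\Delta=\varepsilon'(K+1)R$. It gives $\|\xi^j-z\|^2\le(1+\varepsilon)R^2$.

(b) Suppose that no choice of $\kappa$ and $U$ works. Then there are $\kappa_i$-efficient sequences violating (b), with $\kappa_i\to1$, starting points $x_i\to\bar z$ and limits $y_i\in G$. Sequences starting in $G$ are constant, so $R_i:=\operatorname{dist}[x_i,G]>0$. Put $z_i:=\operatorname{Proj}_G(x_i)$, and let $T$ be the tangent space of $Z$ at $\bar z$. By Theorem 1, $\|y_i-z_i\|\le(K+1)R_i$ for large $i$. Along a subsequence we thus have

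$$(x_i-z_i)/R_i\to\nu\perp T,\qquad\|\nu\|=1,\qquad(y_i-z_i)/R_i\to v\in T.$$

For any $e\in T$ there are $z_i'\in Z$ with $(z_i'-z_i)/R_i\to e$. Part (a), applied to $z_i'$ with arbitrarily small tolerances, gives $\|v-e\|\le\|\nu-e\|$. So $\|v\|^2-2v^\top e\le1$ for all $e\in T$. This forces $v=0$, whereas the violation of (b) means $\|v\|\ge\varepsilon$. □

The strata are locally closed and finite in number. Hence the points $\bar z$ to which (b) applies form an open dense subset of $G$. There a local descent method with $\kappa$ close to one computes the metric projection with a small relative error, even if $\nabla H$ vanishes on $G$.

## 4 Convergence analysis

For $z\in G$ consider the cone of directions that are asymptotically tangent to all nearby sublevel sets,

$$C(z):=\Big\{e\in\mathbb R^n\ \Big|\ \lim_{\Omega\ni x\to z,\ t\downarrow0}t^{-1}\operatorname{dist}[x+te,S(f(x))]=0\Big\}.$$

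We call $z$ *stationary* if $\nabla F(z)^\top e\ge0$ for all $e\in C(z)$. The next lemma explains this condition. If $H$ is continuously differentiable, put

$$\mathcal N(z):=\operatorname*{Limsup}_{\Omega\ni x\to z}\big(\operatorname{range}\nabla H(x)+N_\Omega(x)\big),$$

where $N_\Omega$ is the normal cone and Limsup denotes the outer limit of sets.

**Lemma 6** *Let $z$ belong to the stratum $Z$.*

(a) *The cone $C(z)$ contains the tangent space of $Z$ at $z$ and is contained in the tangent cone of $G$ at $z$.*

(b) *If $H$ is continuously differentiable and $f=\|H\|$, then $C(z)$ contains the polar cone of $\mathcal N(z)$.*

*Proof* (a) The second inclusion follows by taking $x=z$. For the first, let $e$ be a unit tangent vector of $Z$ and $\varepsilon\in(0,1)$. By Lemma 4 there is $z'\in Z\setminus\{z\}$ with $\|z'-z\|<\rho(z',\varepsilon)$ such that the unit vector from $z$ to $z'$ differs from $e$ by less than $\varepsilon$. Both properties persist when $z$ is replaced by a nearby point $x\in\Omega$. Applying (14) at $z'$ with $\lambda=t/\|z'-x\|$ gives $\operatorname{dist}[x+te,S(f(x))]\le2\varepsilon t$ for small $t$.

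(b) Let $e$ lie in the polar cone and $\varepsilon>0$. For $x$ near $z$ and $s\in(f(x),\bar s]$ put $\phi(t):=\operatorname{dist}[x+te,S(s)]$. Suppose that $\phi(t)>0$. Let $x'$ be a point of $S(s)$ nearest to $x+te$, and put $\nu:=(x+te-x')/\phi(t)$. Then $\|x'-x\|\le2t\|e\|$.

The Fritz John conditions for $x'$ read

$$\lambda_0\nu\in\lambda_1\nabla H(x')H(x')+N_\Omega(x'),$$

where $\lambda_0,\lambda_1\ge0$ are not both zero and $\lambda_1=0$ unless $f(x')=s$. If $\lambda_0=0$, then $f(x')=s$ and the slope at $x'$ vanishes, contrary to (6). Hence $\nu\in\operatorname{range}\nabla H(x')+N_\Omega(x')$.

Since $\|\nu\|=1$, it follows that $\nu^\top e\le\varepsilon$ if $\|x-z\|$ and $t$ are small, independently of $s$. The upper right Dini derivative of $\phi$ at $t$ is at most $\nu^\top e$. As $\phi(0)=0$, we get $\phi(t)\le\varepsilon t$. Now let $s\downarrow f(x)$. □

*Remark 4* By (a), every local minimizer is stationary, and a stationary point is a critical point of $F$ on its stratum. If $F$ is definable, the definable Sard theorem therefore leaves only finitely many stationary values.

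By (b), a stationary point is a Karush–Kuhn–Tucker point whenever $\mathcal N(z)=\operatorname{range}\nabla H(z)+N_\Omega(z)$. For polyhedral $\Omega$ this equality follows from the cone-continuity property [3], and hence from the Mangasarian–Fromovitz and constant positive linear dependence conditions used in [14].

For comparison, take $H(x)=(x_1^2,x_1^2x_2)$ on $[-1,1]^2$. The linearized set

$$T(y):=\{d\mid y+d\in\Omega,\ \nabla H(y)^\top d=0\}$$

equals $\{0\}$ at every infeasible $y$. So every feasible point satisfies the approximate gradient projection condition [22], whatever $F$ is. At a feasible interior point, $C(z)$ is the $x_2$-axis, and stationarity means $\partial F/\partial x_2=0$.

**Lemma 7** *Suppose that $z\in G$ is not stationary. Then there are $\bar t\in\{2^{-i}\mid i\in\mathbb N\}$, $\bar\kappa>1$ and a neighborhood $U$ of $z$ so that every sweep with step size $\bar t$, starting point $y^k\in U$ and $\kappa_k\le\bar\kappa$ succeeds, whatever the value of $\eta_{k+1}$.*

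*Proof* Put $g:=\nabla F(z)$. Since $C(z)$ is a cone, there is $e\in C(z)$ with $2g^\top e=-3-\|g\|^2$. Fix an integer $J>\|e\|^2$.

If the assertion is false, then for every $t=2^{-i}$ there is a failing sweep with step size $t$ that starts at some $y\in\mathcal B(z,t^2)$ and uses $(1+t)$-efficient sequences. We let $t\to0$ and put $c:=z+te$.

We have $\|q^j-z\|\le\|p^j-z\|+t\|\nabla F(y)\|$. By Theorem 1 and induction on $j$, the first $J$ restorations have length $O(t)$ and stay within distance $O(t)$ of $z$. In particular, for small $t$ the sweep does generate $p^0,\dots,p^J$.

Let $x$ be a point of one of these restorations and $\lambda\in[0,1]$. By (14) there is $x'\in S(f(x))$ within distance $\lambda\,o(t)$ of $x+\lambda(z-x)$. Since $e\in C(z)$, there is a point of $S(f(x'))\subset S(f(x))$ within distance $\lambda\,o(t)$ of $x'+\lambda te$. Both estimates are uniform in $x$ and $\lambda$. So Lemma 5 applies with $\Delta=o(t)$ and gives

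$$\|p^{j+1}-c\|^2\le\|q^j-c\|^2+o(t^2)\qquad\text{for }j<J.$$

Moreover $\operatorname{dist}[c,\Omega]=o(t)$, and $\operatorname{Proj}_\Omega$ is nonexpansive. Hence $\|q^j-c\|\le\|p^j-tg-c\|+o(t)$.

Because the sweep fails, $F(p^j)>F(y)-t$, and so $g^\top(p^j-z)\ge-t-o(t)$. Altogether,

$$\begin{aligned}\|p^{j+1}-c\|^2&\le\|p^j-c\|^2-2t\,g^\top(p^j-z)+2t^2g^\top e+t^2\|g\|^2+o(t^2)\\&\le\|p^j-c\|^2-t^2+o(t^2).\end{aligned}$$

Since $\|p^0-c\|^2=t^2\|e\|^2+o(t^2)$, summation gives $0\le t^2(\|e\|^2-J)+o(t^2)$. This is impossible for small $t$. □

**Theorem 3** *Suppose that $\Omega$ and $f$ are subanalytic and that $\eta_0\le\bar s$. Then the Model Algorithm is well defined, the series $\sum_k\|y^k-x^k\|$ and $\sum_kt_k$ converge, and $\{F(x^k)\}$ converges. Every accumulation point of $\{x^k\}$ is feasible and stationary.*

*Proof* For the first assertion see Remark 1. The graph of $f$ is compact, so we may work in the structure of globally subanalytic sets. Fix $z\in G$ and let $R$ be the diameter of $\Omega$. The function $\psi_{z,R}$ is continuous and subanalytic and vanishes at $0$. By its Puiseux expansion, $\psi_{z,R}(s)\le c_0s^\alpha$ on $[0,\eta_0]$ for some $c_0,\alpha>0$.

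By construction $f(x^k)\le\eta_k=r^k\eta_0$. Lemma 3 thus gives $\|y^k-x^k\|\le2Rc_0\eta_k^\alpha$, which is summable. If $L_F$ is a Lipschitz constant of $F$ on $\Omega$, then

$$F(x^{k+1})\le F(y^k)-t_k\le F(x^k)+L_F\|y^k-x^k\|-t_k.$$

As $F$ is bounded on $\Omega$, the sequence $\{F(x^k)\}$ converges and $\sum_kt_k<\infty$.

An accumulation point of $\{x^k\}$ is feasible, and it is an accumulation point of $\{y^k\}$ as well. If it were not stationary, Lemma 7 would give $t_k\ge\bar t$ for infinitely many $k$, because $\kappa_k\to1$ and $2^{-k}\le\bar t$ eventually. This contradicts $\sum_kt_k<\infty$. □

## 5 Dealing with degenerate constraints

### 5.1 Majorants

Theorem 1 provides a majorant for every definable Lipschitz system.

**Theorem 4** *Let $H$ be definable and Lipschitz continuous, $f=\|H\|$, $\kappa\ge1$ and $r\in(0,1)$. There are $\beta>0$ and a continuous function $h:\mathbb R^n\to[0,\infty)$ with zero set $G$ and $h\ge\|H\|$ on $\Omega$ so that the following holds.*

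(a) *Every $\kappa$-efficient sequence starting at $x\in S(\bar s)$ has length at most $\beta h(x)$. If $f_j\to0$, then $y=\xi^j$ satisfies (3) for all large $j$.*

(b) *For every stratum $Z$ and every $\bar z\in Z$ there are $\bar\gamma,\delta>0$ so that (4) holds whenever $y\in Z\cap\mathcal B(\bar z,\delta)$, $d$ is tangent to $Z$ at $y$, and $\|td\|\le\delta$.*

*Proof* By Lemma 3, the sequences in (a) have length at most $\bar\ell:=\kappa A\operatorname{diam}\Omega$. With $K$ and $\rho_\kappa$ from Theorem 1 put $\Lambda(z):=\bar\ell/(K\rho_\kappa(z)^2)$ and

$$h_0(x):=\inf_{z\in G}\big\{\|x-z\|+\Lambda(z)\|x-z\|^2\big\}.$$

Then $h_0\ge\operatorname{dist}[\cdot,G]$, and $h_0$ vanishes and is continuous at every point of $G$. Near a point outside $G$, only points $z$ with $\Lambda(z)$ below a fixed bound matter for the infimum. So $h_0$ is locally Lipschitz there. We take $h:=L_Hh_0$, where $L_H>0$ is a Lipschitz constant of $H$.

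For each $z\in G$, the length in (a) is at most $K\|x-z\|$ if $\|x-z\|\le\rho_\kappa(z)$. Otherwise it is at most $\bar\ell\le K\Lambda(z)\|x-z\|^2$. Hence it is at most $Kh_0(x)$. With $\beta:=K\max\{1,L_F\}/L_H$ we obtain the length bound and the second inequality in (3). The first inequality follows from $h(\xi^j)\to0$ if $x\notin G$. If $x\in G$, the sequence is constant.

Since $\Lambda$ is bounded on $Z$ near $\bar z$, we have $h_0\le2\operatorname{dist}[\cdot,Z]$ near $\bar z$. As $Z$ is a $C^2$ manifold, $\operatorname{dist}[y+td,Z]=O(t^2\|d\|^2)$ locally uniformly. This proves (b). □

The directions in (b) cannot in general be replaced by the linearized set $T(y)$ of [14], whichever majorant is used to bound the restoration distance. For analytic equations this would lead back to a linear error bound, as the next lemma shows.

**Lemma 8** *Let $H$ be analytic near a point $z\in G$ in the interior of $\Omega$. Suppose that $h(z)=0$, that $\operatorname{dist}[\cdot,G]\le\beta h$ near $z$, and that (4) holds at $y=z$ for every $d\in T(z)$ and all small $t>0$. Then $\operatorname{dist}[x,G]=O(\|H(x)\|)$ near $z$.*

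*Proof* Choose components of $H$ whose gradients at $z$ form a basis of $\operatorname{range}\nabla H(z)$. Near $z$ their zero set is an analytic manifold $\mathcal M\supset G$, which is a graph over $V:=\ker\nabla H(z)^\top$. By the hypotheses, every $d\in V$ is tangent to $G$ at $z$.

Regard any other component, restricted to $\mathcal M$, as an analytic function on $V$. It vanishes on $G$. If it were not identically zero, its nonzero homogeneous term of lowest order would vanish at every $d\in V$, which is absurd. Hence $G=\mathcal M$ near $z$, and the implicit function theorem gives the bound. □

### 5.2 Complementarity constraints

As in [14], let $x=(u,v,w)$ range over a box $\Omega$ in which $v$ and $w$ have the lower bound $0$, and let

$$H(u,v,w):=\big(g(u,v)-w,\ v_1w_1,\dots,v_lw_l\big).$$

This covers bilevel programs whose lower level is replaced by its optimality conditions, with bounded multipliers. If $g$ is analytic, Theorems 1–4 apply with $f=\|H\|$, and restorations can be computed from convex subproblems. No regularity of the lower level and no strict complementarity are needed.

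Suppose in addition that, at $z=(\bar u,\bar v,\bar w)\in G$, the gradients of the functions $g_i-w_i$ and the unit vectors of all variables at a bound are linearly independent. Let $W$ be their span. For $x\in\Omega$ near $z$, the set $\operatorname{range}\nabla H(x)+N_\Omega(x)$ lies in the span of the following perturbed family. The gradients are taken at $x$, the unit vector $e_{w_i}$ is replaced by $e_{w_i}+(w_i/v_i)e_{v_i}$ if $\bar v_i>0$, and the symmetric replacement is made if $\bar w_i>0$.

This family converges to the original one, so $\mathcal N(z)\subset W$. By Lemma 6(b), a stationary point then satisfies $\nabla F(z)\in W$, which is the multiplier equation of weak stationarity. We obtain no sign conditions at biactive pairs. Methods tailored to complementarity constraints provide such conditions under additional hypotheses [2, 6].

## 6 Final remarks

For definable constraints, a descent restoration does not travel much farther than the distance to a sufficiently close feasible point. This requires no lower bound on $\nabla H$. It can take the place of hypothesis (2) in a global convergence proof, and it yields the restoration condition of Fischer and Friedlander with a majorant adapted to the strata.

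The results have limits. The constant $K$ from our proof is exponential in $\kappa A$. The radii are not explicit and, by Remark 3, cannot be uniform in general. Theorem 1 bounds the length of a restoration but not the number of its steps. The Model Algorithm must start below the smallest positive critical value of $f$, and it needs $\kappa_k\to1$. We claim no rate of convergence for it.

It remains open whether descent directions can be found cheaply when only the constant $K$ of Theorem 1 is available. This would allow any efficient procedure with a fixed $\kappa$ in Step 2.
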